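# The multivariate ARMA/CARMA embedding problem of fixed order is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding problem asks whether a multivariate ARMA process has the autocovariances of a sampled multivariate CARMA process. It is shown that no algorithm solves this problem when the two processes must have the same autoregressive order. This holds already for causal and invertible VARMA(2,1) processes of a fixed, sufficiently large dimension, with rational autoregressive coefficients and autocovariances, and with any number of driving Lévy processes allowed. The proof encodes Hilbert's tenth problem in the aliased frequencies, and uses two double autoregressive roots. For processes of full McMillan degree with a full set of simple roots, the problem remains undecidable if the number of driving processes is prescribed. If that number is free, this case is decidable under Schanuel's conjecture, but it is NP-hard for scalar ARMA processes and for VAR(1) processes.

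## I. Introduction

Time series are usually recorded on an equidistant grid, although the systems behind them evolve in continuous time. Vector ARMA (VARMA) processes are the standard linear models on the grid. Their continuous time counterparts are the Lévy-driven multivariate CARMA (MCARMA) processes of Marquardt and Stelzer (2007).

The passage from continuous to discrete time is well understood. A sampled MCARMA($p,q$) process with finite variance is a weak VARMA($p,p-1$) process; see Chambers and Thornton (2012) and Fasen-Hartmann and Scholz (2022) for precise conditions. The reverse passage is the embedding problem. Eggen (2022) approaches it through the Euler scheme, and obtains an explicit but approximate transformation relation between VARMA and MCARMA models of the same autoregressive order. It is natural to ask for the exact relation: which VARMA processes are sampled MCARMA processes of the same order, and how are the coefficients found?

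In one dimension, embedding has been studied by Chan and Tong (1987), He and Wang (1989), Brockwell (1995), Huzii (2007), Thornton and Chambers (2013) and Brockwell and Lindner (2019). Brockwell and Brockwell (1999) show that a moving average root on the unit circle prevents it. A central difficulty is aliasing, as the samples determine each frequency only modulo the sampling frequency (Phillips, 1973). Hansen and Sargent (1983) observe that positivity of the noise covariance typically leaves only finitely many aliases. Estimation theory often avoids the issue by confining all frequencies to one band, as in Schlemm and Stelzer (2012b).

The purpose of this paper is to show that the exact problem has no effective solution. Every recursively enumerable set of natural numbers is realized as the set of embeddable members of a computable family of rational VARMA(2,1) processes, the target class being MCARMA(2,1). Embeddability at fixed order is therefore undecidable in all sufficiently large dimensions. Moreover, the coefficients of an exact embedding cannot be bounded by any computable function of the VARMA data.

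We also treat processes of full McMillan degree with a full set of simple autoregressive roots. Here the problem is still undecidable if the number of driving processes is prescribed. That this number is hidden by sampling is discussed by Georgiou and Lindquist (2019). If the number is free, the problem is decidable under Schanuel's conjecture, but NP-hard even in dimension one or at order one.

The closest earlier result known to us is due to Cubitt, Eisert and Wolf (2012), who prove that the embedding problems for Markov chains and quantum channels are NP-hard. We take from them the idea of using the branches of a matrix logarithm as integer variables. Ouaknine et al. (2016) reduce Hilbert's tenth problem to a different question, the solvability of equations in products of matrix exponentials. In the embedding problem there is only one exponential, and positivity tends to either bound or decouple the integer variables. The main work is to impose polynomial equations on these variables while leaving them unbounded.

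Section II introduces the models and an embedding criterion. Section III proves undecidability, and Section IV studies simple roots. The longer verifications are given in the appendices.

**Notation.** The standard basis of $\mathbb R^2$ is $e_1,e_2$, and
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
A scalar added to a matrix stands for that multiple of the identity $I$. We write $\operatorname{Herm}M=M+M^*$, and $M\ge0$ if $M$ is positive semidefinite. The orthogonal projection onto a subspace $E$ is $\Pi_E$. Real subspaces are complexified when needed.

## II. VARMA processes and their MCARMA embeddings

This section states the decision problem, and translates it into a question about matrix logarithms.

### A. The two model classes

A $d$-dimensional VARMA($p,p-1$) process is a centred stationary solution of
$$x(t)-\sum_{j=1}^p\phi_jx(t-j)=\varepsilon(t)+\sum_{j=1}^{p-1}\theta_j\varepsilon(t-j),\qquad t\in\mathbb Z,$$
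where $\varepsilon$ is white noise with covariance $\Sigma$. The autoregressive roots are the zeros of $\det(I-\sum\phi_jz^j)$. We always assume causality, meaning that they lie outside the closed unit disc. The process is invertible if the same holds for the zeros of $\det(I+\sum\theta_jz^j)$.

The autocovariance $\Gamma(t)=E[x(t)x(0)^T]$ satisfies $\Gamma(t)=\sum_j\phi_j\Gamma(t-j)$ for $t\ge p$. We call $x$ *rational* if $\phi_1,\dots,\phi_p$ and $\Gamma(0),\dots,\Gamma(p-1)$ have rational entries. These matrices, written in binary, are the input of the decision problem.

An MCARMA process of autoregressive order $p$ is the stationary solution of
$$dX(t)=\tilde AX(t)\,dt+\beta\,dL(t),\qquad Y(t)=(I,0,\dots,0)X(t).\tag{1}$$
Here $\tilde A$ is the block companion matrix with last block row $(-A_p,\dots,-A_1)$, and its eigenvalues have negative real parts. The Lévy process $L$ is $m$-dimensional with finite variance. The matrix $\beta\in\mathbb R^{pd\times m}$ is arbitrary, so every moving average order $q<p$ is included.

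Put $\mathbf a(s)=s^p+\sum_jA_js^{p-j}$. As $\beta$ varies, the transfer function of (1) runs through all $\mathbf a(s)^{-1}\mathbf b(s)$ with $\mathbf b$ a real $d\times m$ polynomial of degree less than $p$ (Marquardt and Stelzer, 2007).

**Definition.** A VARMA($p,p-1$) process is *embeddable with $m$ driving processes* if some process (1), with the same $p$, satisfies $\operatorname{Cov}(Y(th),Y(0))=\Gamma(t)$ for all $t\in\mathbb Z$. It is *embeddable* if this holds for some $m$.

Rescaling time shows that the step $h>0$ is immaterial. A Gaussian VARMA process is embeddable exactly when it has the law of a sampled Brownian-driven process (1).

### B. The embedding criterion

Let $N=pd$. For $C\in\mathbb R^{d\times N}$ and $M\in\mathbb R^{N\times N}$, let $\mathcal O(M)$ be the square matrix with block rows $C,CM,\dots,CM^{p-1}$.

**Assumption 1.** We have $\Gamma(t)=CF^tPC^T$ for $t\ge0$ and $\Gamma(-t)=\Gamma(t)^T$. The real matrix $F$ has spectral radius less than one, $P$ is real and symmetric, $\mathcal O(F)$ is invertible, and $(F,PC^T)$ is controllable.

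The matrix $P$ need not be positive semidefinite. Every VARMA($p,p-1$) process has a representation with all these properties except possibly controllability. Indeed, take the companion matrix for $F$, put $C=(I,0,\dots,0)$, and let the first block column of $P$ consist of $\Gamma(0),\dots,\Gamma(p-1)$. When controllability holds, the process has *full McMillan degree*.

A *logarithm* is a real matrix $A$ with $e^{hA}=F$. It interpolates $\Gamma$ by the function $\Gamma_A(t)=Ce^{tA}PC^T$, $t\ge0$, extended by $\Gamma_A(-t)=\Gamma_A(t)^T$. With $Q=-AP-PA^T$, the Fourier transform of $\Gamma_A$ is
$$f_A(\omega)=\operatorname{Herm}\big[C(i\omega-A)^{-1}PC^T\big]=C(i\omega-A)^{-1}Q(-i\omega-A^T)^{-1}C^T.\tag{2}$$
We call $A$ *admissible* if $f_A(\omega)\ge0$ for all real $\omega$.

**Lemma 1.** *Let Assumption 1 hold.*

1. *If $\Gamma$ is a positive semidefinite sequence, it is the autocovariance of a VARMA($p,p-1$) process. This process is rational when $F,C,P$ are rational.*
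2. *If an admissible logarithm exists, then $\Gamma$ is positive semidefinite, and the process is invertible with nonsingular $\Sigma$.*
3. *The process is embeddable with $m$ driving processes if and only if some admissible logarithm $A$ has $\mathcal O(A)$ invertible and $\max_\omega\operatorname{rank}f_A(\omega)\le m$.*

*Proof.* See Appendix A. ∎

## III. Undecidability of the embedding problem

A Diophantine equation is first rewritten as a condition on aliased frequencies, and a VARMA(2,1) process is built from it. We then analyse the admissible logarithms of this process and prove the main theorem.

### A. From a Diophantine equation to a VARMA process

We use the theorem of Davis, Putnam, Robinson and Matiyasevich; see Davis (1973). It states that for every recursively enumerable $\mathcal S\subset\mathbb N$ there is an integer polynomial $D$ such that $\nu\in\mathcal S$ if and only if $D(\nu,\cdot)$ has an integer zero. Fix $\mathcal S$ and $D$.

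**Lemma 2.** *There are $n$ and rational subspaces $\mathcal Q\subset\mathbb R^n$ and $\mathcal L_\nu\subsetneq\mathbb R^n$, the latter computable from $\nu$, such that $\nu\in\mathcal S$ if and only if the system*
$$k\in(1+4\mathbb Z)^n,\qquad k_1=1,\qquad (k_r)_r\in\mathcal L_\nu,\qquad (k_r^2)_r\in\mathcal Q\tag{3}$$
*has a solution. Any solution gives a zero of $D(\nu,\cdot)$ whose coordinates are among the numbers $(k_r-1)/4$.*

*Proof.* With auxiliary unknowns, $D(\nu,\cdot)=0$ becomes a system of equations of the forms $x=0$, $x=1$, $x=\nu$, $x+y=z$ and $xy=z$. Represent each unknown $x$ by $k[x]=1+4x$, and add the coordinate $k_1=1$. Equations of the first four forms become homogeneous linear equations in $k$.

For each equation $xy=z$, introduce unknowns equal to $1$, $x+y$ and $z+1$. The identity
$$k[x+y]^2-k[x]^2-k[y]^2+k_1^2=32xy$$
turns $xy=z\cdot1$ into a homogeneous linear equation in the squares. ∎

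Define
$$\mathcal V_\nu=\{(v_re_1+w_re_2)_{r=1}^n:\ v\in\mathcal Q,\ w\in\mathcal L_\nu\}\subset(\mathbb R^2)^n.$$

The process will consist of a *switch* and two *modules*. On its own, the switch has no admissible logarithm of autoregressive order two, but it has such logarithms that violate positivity by arbitrarily little. Each module adds a noise term to the switch. If the frequencies of the module fail to solve (3), this noise can be filtered out exactly by means of the other outputs. If they solve (3), some noise remains, and it absorbs a small violation of positivity.

**The matrix $F$.** The state vector is a list of scalar and planar ($\mathbb R^2$-valued) components, called states. Each state has a positive integer *rate* $a$, and all rates are distinct. Rates not specified below are fixed arbitrarily. Choose a rational $\rho\in(0,1)$ close to one, and put
$$h=-\log\rho,\qquad \eta=\frac{\pi}{2h}.$$

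The matrix $F$ is block diagonal. A scalar state has the block $\rho^a$, and a planar state has the block $\rho^aJ$. The exceptions are two planar states $U_1,U_2$ of rates $1,2$, with blocks $-\rho I$ and $-\rho^2I$.

A logarithm commutes with $F$, and the blocks have disjoint spectra. Hence the logarithms are exactly the block diagonal matrices with respective blocks
$$-a,\qquad -a+k\eta J\quad(k\in1+4\mathbb Z),\qquad -j+K_j\quad(e^{hK_j}=-I,\ j=1,2).\tag{4}$$
The integer $k$ can be chosen separately for each ordinary planar state.

**The matrix $P$.** Write $\langle X,X'\rangle$ for the block of $P$ belonging to two states, and extend this notation bilinearly. Unspecified blocks are zero. A *group* is a set of states of equal dimension with
$$\langle X_j,X_l\rangle=\frac{I}{a_j+a_l}.$$
A *noise state* is a scalar state with $\langle X,X\rangle=1$, unless another value is given.

Each of the two modules contains its own copy of the following states.

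- There are groups $X_{r,1},\dots,X_{r,4}$ for $r=0,\dots,n$, with rates $a_{r,j}$. They are scalar for $r=0$ and planar otherwise. Group 1 has rates $\alpha,2\alpha,3\alpha,4\alpha$, where $\alpha=10$ in the first module and $\alpha=100$ in the second.
- A planar state $X_{1,5}$ of rate $5\alpha$ satisfies
$$\langle X_{1,j},X_{1,5}\rangle=\frac{3I}{(j+5)\alpha}\quad(j\le4),\qquad \langle X_{1,5},X_{1,5}\rangle=\frac{I}{3\alpha}.$$
- A vector $\zeta$ consists of $2n$ noise states.
- A vector $\zeta'$ consists of two noise states. A coordinate $X$ of rate $a$ has $\langle X,X\rangle=\sigma/(2a)$, where $\sigma$ is rational and
$$\frac{\eta^2}{4\alpha^2}\le\sigma\le\frac{\eta^2}{3\alpha^2}.\tag{5}$$

The switch contains the group $U_1,U_2$, noise states $U_3,U_4$ of rates $3,4$, and a noise state $\zeta''$.

Finally, some states receive a *partner* $X^\sharp$, which is a new noise state. These are $\zeta''$ and, in each module, $X_{0,3}$, $X_{0,4}$ and the coordinates of $\zeta$.

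**The matrix $C$.** In each module, put
$$\chi_r(s)=\prod_{j=1}^4(s+a_{r,j}),\qquad \kappa_{r,j}=\prod_{l\le4,\ l\ne j}(a_{r,l}-a_{r,j})^{-1},$$
$$y_r=\sum_{j=1}^4\kappa_{r,j}X_{r,j},\qquad z_r=\sum_{j=1}^4\kappa_{r,j}a_{r,j}^2X_{r,j}.$$
Partial fractions give
$$\sum_{j=1}^4\frac{\kappa_{r,j}}{s+a_{r,j}}=\frac1{\chi_r(s)},\qquad \sum_{j=1}^4\frac{\kappa_{r,j}a_{r,j}^2}{s+a_{r,j}}=\frac{s^2}{\chi_r(s)}.\tag{6}$$

Let $u=U_1-U_2$, and denote coordinates by superscripts. The rows of $C$ are the outputs in Table I. Stages 3–5 occur once in each module $\iota=1,2$.

*Table I. Outputs, and the states that first appear in them.*

| Stage | Outputs | New states |
|---|---|---|
| 1 | $X+X^\sharp$ for each partnered state | $X,X^\sharp$ |
| 2 | $G_1=U_1^{(1)}-2U_2^{(1)}+U_3$, $\ G_2=U_2^{(1)}-2U_3+U_4$, $\ G_3=u^{(2)}+\zeta''$ | $U_1,\dots,U_4$ |
| 3 | $M_\iota=X_{0,1}+X_{0,2}+u^{(\iota)}$ | $X_{0,1},X_{0,2}$ |
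| 4 | $T_r=y_r-y_0e_1$, $\ Z_r=z_r-z_0e_1+(\Pi_{\mathcal V_\nu}\zeta)_r$, for $1\le r\le n$ | $X_{r,1},\dots,X_{r,4}$ |
| 5 | $W=X_{1,5}-X_{1,4}+\zeta'$ | $X_{1,5},\zeta'$ |

Each stage introduces twice as many state coordinates as output coordinates. Thus $p=2$, $d=12n+14$ and $N=2d$. The matrices $F,P,C$ are rational. Only $C$ depends on $\nu$, and it does so computably.

By Table I, $\mathcal O(F)$ and every $\mathcal O(A)$ are block triangular with square diagonal blocks. Denote the block of stage 2 by $\mathcal O_2(A)$.

### B. An analysis of the admissible logarithms

Call a logarithm *coherent* if, in each module, the integer $k$ of the planar state $X_{r,j}$ in (4) has a value $k_r$ independent of $j$, and $k_1=1$. This includes $X_{1,5}$.

The next three lemmas hold when $\rho$ is sufficiently close to one, with a threshold independent of $\nu$. We fix such a $\rho$.

**Lemma 3.** *Assumption 1 holds. For coherent $A$, the matrix $\mathcal O(A)$ is invertible if and only if $\mathcal O_2(A)$ is invertible.*

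*Proof.* See Appendix B. ∎

For coherent $A$, define a transfer matrix $H_\iota(s)$ for module $\iota$. It maps $\xi=(\xi_0,\dots,\xi_n)\in\mathbb C\times(\mathbb C^2)^n$ to the output obtained by substituting
$$X_{0,j}=\frac{\xi_0}{s+a_{0,j}},\qquad X_{r,j}=(s+a_{r,j}-k_r\eta J)^{-1}\xi_r\quad(r\ge1,\ j\le4),$$
$$X_{1,5}=3(s+5\alpha-\eta J)^{-1}\xi_1,$$
with all other states zero. By (6), this gives $y_0=\xi_0/\chi_0(s)$ and $z_0=s^2y_0$, and for $r\ge1$,
$$y_r=\chi_r(s-k_r\eta J)^{-1}\xi_r,\qquad z_r=(s-k_r\eta J)^2y_r.$$
Consequently every output $H_\iota(s)\xi$ satisfies
$$Z_r-(s-k_r\eta J)^2T_r=-\big(k_r^2\eta^2e_1+2sk_r\eta e_2\big)\frac{\xi_0}{\chi_0(s)},\qquad M_\iota=\mu(s)\xi_0,\tag{7}$$
where $\mu(s)=(s+a_{0,1})^{-1}+(s+a_{0,2})^{-1}$. This identity connects the process with (3).

Let $E\subset\mathbb R^d$ be spanned by the output coordinates of stages 1, 2 and 5, together with the copy of $\mathcal V_\nu$ in the $Z$-coordinates of each module.

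**Lemma 4.** *Every admissible logarithm is coherent. Every coherent logarithm satisfies*
$$f_A(\omega)=g(\omega)+\sum_{\iota=1}^2H_\iota(i\omega)H_\iota(i\omega)^*+f_{\rm sw}(\omega),\tag{8}$$
*where $f_{\rm sw}$ is the contribution of $U_1,U_2$ to (2). The matrix $g(\omega)$ does not depend on $K_1,K_2$, has range $E$, and satisfies $g(\omega)\ge c\,\Pi_E/(1+\omega^2)$ for some $c>0$.*

*Proof.* See Appendix C. ∎

Since $\langle U_1,u\rangle=I/6$ and $\langle U_2,u\rangle=I/12$, formula (2) with $u$ as the output gives
$$f_u(\omega)=\tfrac1{12}\operatorname{Herm}\big[2(i\omega+1-K_1)^{-1}-(i\omega+2-K_2)^{-1}\big].$$

**Lemma 5.** *If $f_u\ge0$ on $\mathbb R$, then $\mathcal O_2(A)$ is singular. On the other hand, $\mathcal O_2(A)$ is invertible for*
$$K_1=2\eta J,\qquad K_2=2\eta\begin{pmatrix}0&-1/\lambda\\ \lambda&0\end{pmatrix}\tag{9}$$
*whenever $\lambda\notin\{0,1,3\}$.*

*Proof.* Since $K_j$ is real and $e^{hK_j}=-I$, its eigenvalues are $\pm i\omega_j$, where $\omega_j$ is a positive odd multiple of $2\eta$. Thus $\operatorname{tr}K_j=0$, $\det K_j=\omega_j^2$ and $K_j^2=-\omega_j^2I$.

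Suppose that $f_u\ge0$. We have
$$12\operatorname{tr}f_u(\omega)=\sum_\pm\left[\frac4{1+(\omega\pm\omega_1)^2}-\frac4{4+(\omega\pm\omega_2)^2}\right].$$
If $\omega_1\ne\omega_2$, the value at $\omega_2$ is at most $8/(1+16\eta^2)-1$, which is negative for $\eta\ge1$. Hence $\omega_1=\omega_2$.

Put $B_1=2K_1-K_2$ and $B_2=4(K_2-K_1)$. Expanding the resolvents at infinity gives
$$12f_u(\omega)=-\frac{B_1+B_1^T}{\omega^2}+\frac{B_2-B_2^T}{(i\omega)^3}+O(\omega^{-4}).$$
The matrix $-(B_1+B_1^T)$ is positive semidefinite and has trace zero, so it vanishes. The next term is odd in $\omega$, so it vanishes too. It follows that
$$K_1=S+bJ,\qquad K_2=2S+bJ,$$
with $b$ real and $S$ symmetric and traceless. Equality of the determinants gives $\det S=4\det S$, and hence $S=0$.

The vector $(U_1,U_2,U_3,U_4)=(e_1,e_1,1,1)$ is then mapped by $A$ to $(-e_1+be_2,-2e_1+be_2,-3,-4)$. The outputs $G_1,G_2,G_3$ vanish on both vectors. Thus $\mathcal O_2(A)$ is singular.

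Now take (9), which satisfies $e^{hK_j}=-I$. A stage 2 state vector annihilated by $G_1,G_2,G_3$ has the form
$$(U_1^{(1)},U_2^{(1)},U_3,U_4)=(v+jw)_{j=1}^4,\qquad U_1^{(2)}=U_2^{(2)}=x.$$
The three outputs of its image under $A$ are
$$-2w-2\eta x(1-2/\lambda),\qquad -2w-2\eta x/\lambda,\qquad 2\eta\big[(1-\lambda)v+(1-2\lambda)w\big]+x.$$
If the first two vanish and $\lambda\ne3$, then $x=w=0$. If the third also vanishes and $\lambda\ne1$, then $v=0$. ∎

### C. The main theorem

**Theorem 1.** *Let $\mathcal S\subset\mathbb N$ be recursively enumerable. For every sufficiently large $d$, there is a computable sequence $(x_\nu)$ of rational $d$-dimensional VARMA(2,1) processes such that*
$$x_\nu\text{ is embeddable in an MCARMA(2,1) process}\iff\nu\in\mathcal S.$$
*The processes are causal and invertible, have nonsingular innovation covariances, and all have the same autoregressive roots.*

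*Proof.* Use the construction above. Consider the coherent logarithm with all $k_r=1$ and with $\lambda=1$ in (9). The part of $Q$ belonging to $U_1,U_2$ is
$$Q_{\rm sw}=\begin{pmatrix}I&I\\I&I\end{pmatrix}\ge0.$$
By (8), this logarithm is admissible. Lemmas 1 and 3 therefore give a rational, causal and invertible VARMA(2,1) process $x_\nu$ with nonsingular $\Sigma$. Its autoregressive roots depend only on $F$.

*Suppose that $\nu\in\mathcal S$.* Use a solution $k$ of (3) in both modules, and choose $K_1,K_2$ as in (9). In module $\iota$, take
$$\xi_0(s)=1,\qquad \xi_r(s)=\frac{\chi_r(s-k_r\eta J)e_1}{\chi_0(s)}\quad(r\ge1).\tag{10}$$
This vector is bounded on the imaginary axis. Hence $v(\omega)=H_\iota(i\omega)\xi(i\omega)$ satisfies $vv^*\le c_1H_\iota H_\iota^*$. Here and below, the positive constants $c_j$ may depend on $\nu$ and $k$, but not on $\omega$ or on $\lambda$ near one.

The $T$-coordinates of $v$ vanish. By (3) and (7), its $Z$-coordinates lie in $\mathcal V_\nu$. Therefore
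$$v(\omega)=\mu(i\omega)\mathbf m_\iota+v_E(\omega),\qquad v_E(\omega)\in E,$$
where $\mathbf m_\iota$ is the unit vector of the output $M_\iota$. We have $|v_E(\omega)|^2\le c_2/(1+\omega^2)$ and $|\mu(i\omega)|^2\ge c_3/(1+\omega^2)$. Also,
$$|\mu|^2\mathbf m_\iota\mathbf m_\iota^T\le2vv^*+2v_Ev_E^*.$$
Together with the lower bound on $g$ in Lemma 4, this gives
$$g+H_1H_1^*+H_2H_2^*\ge\frac{c_4}{1+\omega^2}\,\Pi_{E^+},\qquad E^+=E+\operatorname{span}(\mathbf m_1,\mathbf m_2).$$

The columns of $C$ belonging to $U_1,U_2$ lie in $E^+$. As $\lambda\to1$, the corresponding part of $Q$ is $Q_{\rm sw}+O(|\lambda-1|)$, and the corresponding resolvents are uniformly $O((1+\omega^2)^{-1/2})$. Thus
$$f_{\rm sw}(\omega)\ge-\frac{c_5|\lambda-1|}{1+\omega^2}\,\Pi_{E^+}.$$
For $\lambda\ne1$ close enough to one, (8) shows that $A$ is admissible. Lemmas 3 and 5 show that $\mathcal O(A)$ is invertible. By Lemma 1, $x_\nu$ is embeddable.

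*Suppose that $x_\nu$ is embeddable.* Let $A$ be the admissible logarithm belonging to an embedding, so that $\mathcal O(A)$ is invertible. By Lemma 4, $A$ is coherent. We show that the vector $k$ of at least one module solves (3).

Assume that neither does. For each module there is then a linear functional $\ell$ on $(\mathbb R^2)^n$ which vanishes on $\mathcal V_\nu$, and for which
$$\psi(s)=-\ell\Big(\big(k_r^2\eta^2e_1+2sk_r\eta e_2\big)_r\Big)$$
is a nonzero polynomial. Define a row vector $L_\iota(s)$ by its action on the outputs of that module:
$$L_\iota(s):\quad M_\iota-\frac{\mu(s)\chi_0(s)}{\psi(s)}\,\ell\Big(\big(Z_r-(s-k_r\eta J)^2T_r\big)_r\Big).$$

This row annihilates $E$. It annihilates $H_\iota(s)$ by (7), and it annihilates the transfer matrix of the other module because it involves none of that module's outputs. On the states $U_1,U_2$ it returns $u^{(\iota)}$.

Let $L$ have rows $L_1,L_2$. By (8),
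$$f_u(\omega)=L(i\omega)f_A(\omega)L(i\omega)^*\ge0$$
outside a finite set, and hence everywhere by continuity. Lemmas 3 and 5 now make $\mathcal O(A)$ singular, a contradiction. Thus (3) has a solution, and $\nu\in\mathcal S$.

This proves the theorem for $d=12n+14$. Each further dimension is obtained by adding a noise state, its partner and their stage 1 output. ∎

**Corollary 1.** *For every sufficiently large $d$, embeddability of rational $d$-dimensional VARMA(2,1) processes in MCARMA(2,1) processes is undecidable. Moreover, there is no total computable function of the input such that every embeddable input has an embedding, at step one, with $\|A_1\|$ and $\|A_2\|$ bounded by that function.*

*Proof.* Take $\mathcal S$ recursively enumerable but not recursive. The first claim follows from Theorem 1.

At step one, the companion matrix of an embedding of $x_\nu$ has the eigenvalues $-a_{r,j}h\pm ik_r\pi/2$, and the vector $k$ of one module solves (3). A computable bound on the coefficients would therefore bound some solution of (3) whenever one exists. A finite search would then decide $\mathcal S$. ∎

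The restriction on the order is essential. Every $x_\nu$ has an admissible logarithm, and so has the autocovariances of a sampled continuous time state space model. Such a model is an MCARMA process of some order (Schlemm and Stelzer, 2012a). What cannot be decided is whether order two is attainable.

## IV. Simple autoregressive roots: A case study

The switch uses two double roots. In this section we consider *simple* VARMA($p,p-1$) processes, meaning those of full McMillan degree with $pd$ distinct autoregressive roots. The answer then depends on whether the number of driving processes is prescribed.

### A. A prescribed number of driving processes

**Theorem 2.** *There are integers $m<d$ such that it is undecidable whether a simple rational $d$-dimensional VARMA(2,1) process is embeddable in an MCARMA(2,1) process with $m$ driving processes.*

*Proof.* Let $\mathcal S$ be recursively enumerable but not recursive. Keep one module, remove the switch and the output $M_1$, and give partners to $X_{0,1}$ and $X_{0,2}$ as well. The eigenvalues of $F$ are now simple and nonzero.

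The proofs of Lemmas 3 and 4 apply with the removed parts omitted. They show that the admissible logarithms are exactly the coherent ones. For these, $\mathcal O(A)$ is invertible and $f_A=g+HH^*$. In particular, Lemma 1 gives a simple rational VARMA(2,1) process, and
$$\operatorname{range}f_A(\omega)=E+\operatorname{range}H(i\omega).$$

Vectors in $E$ have zero $T$-coordinates. The map from $\xi$ to the $T$-coordinates of $H(i\omega)\xi$ is onto $\mathbb C^{2n}$, and its kernel is spanned by (10). By (7), for $\omega\ne0$ the image of (10) lies in $E$ exactly when $k$ solves (3).

The maximal rank of $f_A$ is therefore $m_\nu=\dim E+2n$ if $k$ solves (3), and $m_\nu+1$ otherwise. By Lemma 1, the process is embeddable with $m_\nu$ driving processes if and only if $\nu\in\mathcal S$.

The number $m_\nu=d-\operatorname{codim}\mathcal V_\nu$ is computable and less than $d$. If the problem were decidable for each of the finitely many $m<d$, then $\mathcal S$ would be recursive. ∎

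### B. A free number of driving processes

The next result is in the spirit of the finiteness observation of Hansen and Sargent (1983). Under Schanuel's conjecture, it shows that Theorem 1 cannot hold for simple processes.

We use the following result of Richardson (1997). If Schanuel's conjecture is true, one can decide whether a number built from algebraic numbers by field operations, exponentials and logarithms is zero. The sign of a nonzero real number of this kind is then found numerically.

**Proposition 1.** *If Schanuel's conjecture is true, embeddability of simple rational VARMA($p,p-1$) processes at the same order $p$, with $m$ unrestricted, is decidable.*

*Proof.* Take $h=1$. If $F$ has a negative eigenvalue, there is no real logarithm, since that eigenvalue is simple. Otherwise the logarithms are
$$A=\sum_{j=1}^N(\mu_j+2\pi ik_j)E_j.$$
Here the $E_j$ are the spectral projections of $F$, and the $\mu_j$ are the principal logarithms of its eigenvalues. The vector $k\in\mathbb Z^N$ has opposite entries at conjugate eigenvalues, and zero entries at real ones. We have
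$$f_A(\omega)=\sum_j\varphi_j(\omega-2\pi k_j),\qquad \varphi_j(\omega)=\operatorname{Herm}\frac{CE_jPC^T}{i\omega-\mu_j}.$$

A *configuration* is a subfamily $(k_j)_{j\in\mathcal I}$, taken up to a common translation. Call it positive if $\sum_{j\in\mathcal I}\varphi_j(\omega-2\pi k_j)\ge0$ for all $\omega$. Real quantifier elimination (Tarski, 1951) reduces positivity to sign tests of the above kind, so it is decidable.

There are finitely many configurations of diameter at most $R$. For each nonpositive one, we can find a frequency at which its sum has a negative eigenvalue. The functions $\varphi_j$ tend to zero at an explicit rate. We can therefore compute $R'>R$ with the following property: in an admissible $k$, a configuration of diameter at most $R$ is positive whenever all other entries are at distance greater than $R'$ from it.

Put $R_0=0$ and $R_{t+1}=NR_t'$. The $N$ intervals $(R_t/N,R_t']$, $0\le t<N$, are disjoint. One of them contains none of the $N-1$ gaps between the ordered entries of $k$. Cutting at the gaps larger than $R_t'$ splits an admissible $k$ into positive configurations of diameter at most $R_t\le R_N$. Conversely, every $k$ with the required conjugate symmetry that splits into positive configurations is admissible.

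The admissible vectors thus form a computable finite union of cosets of subgroups of $\mathbb Z^N$. On each coset, $\det\mathcal O(A)$ is a polynomial in free integer parameters. It is nonzero at some point exactly when one of its coefficients is nonzero, and this can be tested. Lemma 1 completes the proof. ∎

Even in this case, no efficient criterion exists unless P = NP.

**Theorem 3.** *Embeddability of simple rational VARMA($p,p-1$) processes at the same order, with $m$ unrestricted, is NP-hard in each of the following cases:*

1. *$d=1$, with $p$ part of the input;*
2. *$p=1$, with $d$ part of the input.*

*Proof.* See Appendix D. ∎

The second case asks whether a VAR(1) process has the autocovariances of a sampled Ornstein–Uhlenbeck process.

## V. Conclusions

The VARMA/MCARMA embedding problem at fixed autoregressive order is shown to be undecidable, already at order two in a fixed large dimension. The coefficients of an exact embedding admit no computable bound. An explicit transformation relation that preserves the order must therefore, in general, be approximate or apply to a restricted class. For simple processes, undecidability persists when the number of driving processes is prescribed, and the problem is NP-hard when it is free.

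The undecidable instances rely on exact algebraic relations. The results do not concern approximate embedding, or estimation within a prescribed frequency band. We have not determined the smallest dimension in Corollary 1, nor whether the problem is undecidable when the target is a pure MCAR process.

## Appendix A: Proof of Lemma 1

Define $\phi_j$ by $CF^p=\sum_j\phi_jCF^{p-j}$. These matrices are rational when $C,F$ are rational. The matrix $\mathcal O(F)$ conjugates $F$ to their companion matrix, which gives causality.

If $x$ has autocovariance $\Gamma$, then $x(t)-\sum_j\phi_jx(t-j)$ is uncorrelated with $x(t-l)$ for $l\ge p$. Its autocovariance therefore vanishes beyond lag $p-1$, and its Wold representation is a moving average of order at most $p-1$. This proves part 1.

If $A$ is admissible, then $\Gamma_A$ is positive semidefinite, and so is $\Gamma$. The spectral density of $x$ at frequency $h\omega$ is proportional to $\sum_jf_A(\omega+2\pi j/h)$. A vector $v$ in its kernel is annihilated by every summand. Since $f_A$ is a rational function, $v^*f_A\equiv0$. Hence $v^*CF^tPC^T=0$ for all $t\ge0$. Controllability gives $v^*C=0$, so $v=0$. The spectral density is thus positive definite everywhere, which proves part 2.

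An embedding provides a second realization of the sequence $(\Gamma(t))_{t\ge0}$ of dimension $N$. The given realization is controllable and observable. Any realization of the same dimension is therefore similar to it (Kailath, 1980). Under this similarity, $\tilde A$ becomes a logarithm $A$ with $\operatorname{Cov}(Y(t),Y(0))=\Gamma_A(t)$. Thus $A$ is admissible and $\operatorname{rank}f_A\le m$. The matrix $\mathcal O(A)$ is invertible because its counterpart for (1) is the identity.

Conversely, let $A$ have the properties in part 3. Define $A_j$ by $CA^p=-\sum_jA_jCA^{p-j}$. Then $\det\mathbf a(s)=\det(s-A)$, and $\mathbf a(s)C(s-A)^{-1}$ is a polynomial of degree less than $p$. By (2),
$$\mathbf a(i\omega)f_A(\omega)\mathbf a(i\omega)^*=\Psi(i\omega),$$
where $\Psi(s)=\Psi(-s)^T$ is a real matrix polynomial of degree at most $2p-2$. It has rank at most $m$ and is positive semidefinite on the imaginary axis.

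By the factorization theorem of Youla (1961), such a polynomial equals $\mathbf b(s)\mathbf b(-s)^T$ for a real $d\times m$ polynomial $\mathbf b$. Comparing traces on the imaginary axis gives $\deg\mathbf b<p$. The Brownian-driven process (1) with transfer function $\mathbf a^{-1}\mathbf b$ has autocovariance $\Gamma_A$. ∎

## Appendix B: Proof of Lemma 3

We check the diagonal blocks of $\mathcal O(F)$, and those of $\mathcal O(A)$ outside stage 2. None of them depends on $\nu$.

*Stages 1 and 3.* Each block is a $2\times2$ Vandermonde matrix with distinct nodes.

*Stage 2, for $F$.* The coordinates $U_1^{(2)},U_2^{(2)}$ give the rows $(1,-1)$ and $(-\rho,\rho^2)$, which are independent. On the other four coordinates, the kernel of $G_1,G_2$ consists of the vectors $(v+jw)_{j=1}^4$. At $\rho=1$, applying $F$ and then $G_1,G_2$ gives $2v+6w$ and $-2v-4w$. These vanish together only for $v=w=0$. The block is therefore invertible for $\rho<1$ close to one.

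*Stage 4.* For coherent $A$, row operations remove the term $k_r\eta J$. After the nonzero factors $\kappa_{r,j}$ are removed, what remains is the Vandermonde matrix with columns $(1,a,a^2,a^3)^T$, $a=a_{r,j}$, tensored with $I$. For $F$, row operations give instead the columns
$$\Big(1,\ \frac{1-\rho^a}{h},\ a^2,\ a^2\frac{1-\rho^a}{h}\Big)^T.$$
These converge to the same Vandermonde columns as $\rho\to1$.

*Stage 5.* Let $a',a''$ be the rates of $\zeta'$. Up to sign, the determinant is $(a'-5\alpha)(a''-5\alpha)+\eta^2$ for coherent $A$, and $\rho^{a'+a''}+\rho^{10\alpha}$ for $F$. Both are positive for large $\eta$.

It remains to prove controllability. Every left eigenvector of $F$ is supported on one state. By the eigenvector test, it suffices that the columns of $CP$ belonging to each state are linearly independent. This holds for noise states, since each occurs in an output. For the other states, (6) and the definition of $P$ give
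$$\langle T_r,X_{r,j}\rangle=\frac{I}{\chi_r(a_{r,j})}\quad(r\ge1,\ j\le4),\qquad \langle T_1,X_{1,5}\rangle=\frac{3I}{\chi_1(5\alpha)},$$
$$\langle T_1,X_{0,j}\rangle=-\frac{e_1}{\chi_0(a_{0,j})},\qquad \big\langle(M_1,M_2)^T,U_j\big\rangle=\frac{I}{(j+1)(j+2)}\quad(j=1,2).$$
All have full column rank. ∎

## Appendix C: Proof of Lemma 4

Let $A$ be admissible, and fix a module. Steps 1–3 use only the outputs $T_r$ and $W$, which do not depend on $\nu$.

**Step 1: each group has one frequency.** Fix $r\ge1$, and write $a_j=a_{r,j}$. Let $l_j\in1+4\mathbb Z$ be the integer of $X_{r,j}$ in (4). Put
$$g_j(x)=\frac{2a_j\kappa_{r,j}}{\chi_r(a_j)(a_j^2+x^2)},\qquad\text{so that}\qquad \sum_{j=1}^4g_j(x)=\prod_{j=1}^4\frac1{a_j^2+x^2}.$$
By the first form of (2), the trace of the $(T_r,T_r)$ block of $f_A$ is
$$\sum_{j=1}^4\big[g_j(\omega-l_j\eta)+g_j(\omega+l_j\eta)\big]+|\chi_0(i\omega)|^{-2}.\tag{11}$$

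Partition $\{1,2,3,4\}$ according to the value of $l_j$. If the partition is nontrivial, some class $\mathcal I$ has $\sum_{j\in\mathcal I}g_j(x_0)<0$ at some $x_0$. Otherwise every class sum would lie between zero and the total sum, and so would be $O(x^{-8})$ at infinity. This is impossible for a nonzero rational function whose denominator has degree at most six.

Let $l$ be the common value of $l_j$ on $\mathcal I$. At $\omega=l\eta+x_0$, expression (11) equals
$$\sum_{j\in\mathcal I}g_j(x_0)+O(\eta^{-2}),$$
uniformly in the integers $l_j$. Indeed, all other peaks are at distance at least $\eta$ from $l\eta$. There are finitely many groups and partitions, so for large $\eta$ this contradicts admissibility. The four integers therefore have a common value $k_r$.

**Step 2: $k_1=1$.** We have $\langle X_{1,5},W\rangle=0$ and $\langle X_{1,4},W\rangle=5I/(24\alpha)$. The $(W,W)$ block of $f_A$ is therefore
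$$-\frac5{24\alpha}\operatorname{Herm}(i\omega+4\alpha-k_1\eta J)^{-1}+\operatorname{diag}\Big(\frac\sigma{a'^2+\omega^2},\frac\sigma{a''^2+\omega^2}\Big).\tag{12}$$
By (5), its trace at $\omega=k_1\eta$ is at most
$$\frac1{\alpha^2}\Big(-\frac5{48}+\frac2{3k_1^2}\Big).$$
This is negative for $|k_1|\ge3$. Hence $k_1=1$.

**Step 3: $X_{1,5}$ has the same frequency.** Suppose that its integer is $l\ne1$, so that $|l|\ge3$. Evaluate $f_A$ at $\omega=l\eta$. The $(W,T_1)$ block is
$$\frac3{\chi_1(5\alpha)}(il\eta+5\alpha-l\eta J)^{-1}+O(\eta^{-1}),$$
whose norm is bounded away from zero for large $\eta$. The $(T_1,T_1)$ block is $O(\eta^{-2})$ by (11), and the $(W,W)$ block is $O(1)$ by (12). These estimates are uniform in $l$, and they contradict positive semidefiniteness for large $\eta$. Thus $A$ is coherent.

**Step 4: the decomposition.** Let $A$ be any coherent logarithm. Within each group of a module, every block of $Q=-AP-PA^T$ is the identity. For group 1 together with $X_{1,5}$, the corresponding part of $Q$ is
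$$\Big(bb^T-\tfrac{17}3\operatorname{diag}(0,0,0,0,1)\Big)\otimes I,\qquad b=(1,1,1,1,3)^T.$$
The second form of (2) now gives (8), where $g$ collects the noise states and the terms with coefficient $-17/3$.

The columns of $C$ belonging to noise states other than $\zeta'$ span the part of $E$ orthogonal to the $W$-coordinates. Each contributes a positive multiple of $(a^2+\omega^2)^{-1}$ times the outer product of its column. This gives the required bound on that part of $E$.

The remaining contributions lie in the $(W,W)$ blocks. In each module, their sum is at least
$$\operatorname{diag}\Big(\frac\sigma{a'^2+\omega^2},\frac\sigma{a''^2+\omega^2}\Big)-\frac{17/3}{25\alpha^2+(|\omega|-\eta)^2}\,I.$$
For $a\in\{a',a''\}$, the Cauchy–Schwarz inequality gives
$$a^2+\omega^2\le\Big(1+\frac{\eta^2+a^2}{25\alpha^2}\Big)\big(25\alpha^2+(|\omega|-\eta)^2\big).$$
By (5), the diagonal entry belonging to $a$ is at least
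$$\Big(\frac14-\frac{17}{75}-O(\eta^{-2})\Big)\frac{\eta^2}{\alpha^2(a^2+\omega^2)}.$$
The first factor is positive for large $\eta$. ∎

## Appendix D: Proof of Theorem 3

We reduce from PARTITION, which is NP-complete (Karp, 1972). An instance consists of positive integers $s_1,\dots,s_n$ with sum $2B$, where $B$ is an integer. It asks whether some subset has sum $B$.

### 1. The case $d=1$

Let $\kappa$ be the least integer with $2^\kappa\ge4B$. Put $K=\kappa+2$ and
$$R(x)=\frac{B+1/4}{64}\Big[x^\kappa(9x-1)^2+81(9x)^\kappa(1-x)^2\Big]+\frac{x+x^K}8.$$
Both $R(1)$ and $R(1/9)$ lie in $[B+1/4,B+1/2]$, and $R<1$ on $[0,1/18]$.

Take $\rho=1-2^{-L}$, $h=-\log\rho$ and $\eta=\pi/(2h)$. Let $\tilde\eta$ be an integer within distance one of $\eta$. Every term written $o(1)$ below is bounded by $\eta^{-1/2}$ times an exponential of a polynomial in the input length. A value of $L$ polynomial in the input length therefore makes all these terms as small as required.

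Define
$$f_0(\omega)=R\Big(\frac{\tilde\eta^2}{\omega^2}\Big)\prod_{l=1}^K\frac{\omega^2}{l^2+\omega^2}=\sum_{l=1}^K\frac{2lc_l}{l^2+\omega^2}.$$
The partial fraction expansion exists because $R(0)=0$ and $\deg R=K$, and the $c_l$ are rational. With $a_j=K+j$, put
$$\Gamma(t)=\sum_{l=1}^Kc_l\rho^{lt}-\sum_{j=1}^ns_ja_j\rho^{a_jt}\cos(\pi t/2),\qquad t=0,1,\dots.$$

Omit terms with $c_l=0$. Then Assumption 1 holds with $p\le K+2n$, with blocks $\rho^l$ and $\rho^{a_j}J$ in $F$, and with diagonal $P$. The eigenvalues are simple and nonzero, and the input data are computable in polynomial time. Since $d=1$, observability of $(C,F)$ makes $\mathcal O(A)$ invertible for every logarithm.

The logarithms are indexed by $k_j\in1+4\mathbb Z$, and
$$f_A(\omega)=f_0(\omega)-\sum_{j=1}^n\sum_\pm\frac{s_ja_j^2}{a_j^2+(\omega\pm k_j\eta)^2}.\tag{13}$$

Suppose that $f_A\ge0$. Evaluation at $\omega=k\eta$, for positive odd $k$, gives
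$$\sum_{j:\,|k_j|=k}s_j\le f_0(k\eta).$$
The right side is less than $B+1$ for $k=1,3$, and less than one for $k\ge5$. Hence the sets $\{j:k_j=1\}$ and $\{j:k_j=-3\}$ form a partition with equal sums.

Conversely, given such a partition, choose $k_j\in\{1,-3\}$ accordingly. Within distance $\sqrt\eta$ of $\pm\eta$ or $\pm3\eta$, we have $f_0\ge B+1/4-o(1)$, while the subtracted sum in (13) is at most $B+o(1)$. Elsewhere, the subtracted sum is at most $o(1)\eta^2/(\eta^2+\omega^2)$. On the whole line,
$$f_0(\omega)\ge\frac{\eta^2}{9(\eta^2+\omega^2)},$$
as follows from $R(x)\ge x/8$ when $|\omega|\ge\eta/2$, and from $R(x)\ge x^K/8$ otherwise. Thus $f_A\ge0$.

Finally, $\Gamma$ must be an autocovariance for every instance. Average (13) over the two choices $k_j\equiv1$ and $k_j\equiv-3$. The average has total weight $B$ at each peak, so the estimates just given show that it is nonnegative. Its inverse Fourier transform interpolates $\Gamma$, so $\Gamma$ is positive semidefinite. Lemma 1 completes the reduction.

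### 2. The case $p=1$

Take $h=1$ and $C=I$. Let $F$ have the diagonal blocks
$$F_0=\operatorname{diag}(1/2,\,1/200),\qquad F_j=\frac{J}{j+1}\quad(1\le j\le n).$$
Put $\Lambda=\operatorname{diag}(\log2,\log200)$, $a_j=\log(j+1)$ and $\gamma=\log100$. The logarithms have blocks $-\Lambda$ and $-a_j+\omega_jJ$, where $\omega_j=\pi/2-2\pi k_j$ and $k_j\in\mathbb Z$. By (2), admissibility means $Q\ge0$.

Choose rational $b_j$ such that $w_j=b_j^2/(2a_j)$ satisfies $\sum_j|w_j-s_j|\le1/200$. Set $P_{jj}=I$ and $P_{0j}=P_{j0}=b_jI$ for $j\ge1$. The other off-diagonal blocks are zero, and $P_{00}$ is chosen below. Then
$$Q_{jj}=2a_jI,\qquad Q_{0j}=b_j(\Lambda+a_j+\omega_jJ).$$

Define
$$V=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \Xi_0=\frac{\pi^2}4I-\frac{\pi\gamma}2V,\qquad \Xi_1=2\pi^2I+2\pi\gamma V.$$
Direct multiplication gives
$$Q_{0j}Q_{jj}^{-1}Q_{0j}^T=w_j\big[(\Lambda+a_j)^2+\Xi_0+k_j\Xi_1+4\pi^2k_j(k_j-1)I\big].$$

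The map $P_{00}\mapsto Q_{00}=\Lambda P_{00}+P_{00}\Lambda$ is a fixed linear bijection of the symmetric matrices. We can therefore choose a rational symmetric $P_{00}$ with
$$Q_{00}=\sum_jw_j\big[(\Lambda+a_j)^2+\Xi_0\big]+B\,\Xi_1+I+\Delta,\qquad\|\Delta\|\le\tfrac12.$$
All these approximations take polynomial time. Eliminating the blocks $Q_{jj}$, $j\ge1$, leaves the Schur complement
$$I+\Delta-4\pi^2\sum_jw_jk_j(k_j-1)\,I-\Big(\sum_jw_jk_j-B\Big)\Xi_1.\tag{14}$$

The eigenvalues of $\Xi_1$ lie in $(48,49)$ and $(-10,-9)$, respectively. If (14) is positive semidefinite, then
$$4\pi^2\sum_jw_jk_j(k_j-1)+9\Big|\sum_jw_jk_j-B\Big|\le\frac32.$$
This forces $k_j\in\{0,1\}$ for all $j$, and $\sum_js_jk_j=B$. Conversely, such a vector $k$ makes (14) positive definite. In that case
$$P-FPF^T=\int_0^1e^{tA}Qe^{tA^T}dt$$
is positive definite as well.

The reduction tests whether the rational matrix $\Sigma=P-FPF^T$ is positive definite. If so, it returns the VAR(1) process with coefficient $F$ and innovation covariance $\Sigma$. This process is simple and has $\Gamma(0)=P$. By Lemma 1, it is embeddable exactly when a partition exists.

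If $\Sigma$ is not positive definite, no partition exists. The reduction then returns the scalar AR(1) process with coefficient $-1/2$ and variance one, which has no real logarithm and is not embeddable. ∎
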